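# A Short Proof of Willman's Results on Searching Near a Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** A searcher pays for probes that land with rectangular errors of width $T$, and earns $k$ per unit distance for the farthest probe that does not pass a random boundary with a trapezoidal prior. For policies whose aim points are kept at least $T$ apart, Willman found the optimal stopping rule, upper and lower bounds for the value, and a family of cases in which bisection is optimal. He also showed that the spacing restriction costs nothing if $2kT<1$. These results are given a short proof, in which the state of the search is the probability of the observed history. One formula then applies to all policies, and the restriction is removed under the weaker condition $3kT<2$.

## INTRODUCTION

Willman (1) studied how to approach an uncertain boundary with probes that cannot be placed exactly. The model was motivated by mining and is related to a stopping problem of Derman and Ignall (2). His analysis computes posterior densities, appeals to a theorem on sufficient statistics, derives and reduces a Bellman equation, and invokes an extension of a uniqueness theorem of Bellman (3). The posterior stays trapezoidal only while the probes are well spaced. Other policies therefore need a separate argument, based on a nearly minimal counterexample and an auxiliary observation.

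None of these steps is needed here. Each history is assigned one number, proportional to its probability, and a probe splits this number in two. The contribution of a well-spaced probe depends only on the two parts, *even if earlier probes were badly spaced*. When $3kT<2$, the contribution of any other probe is negative. The results follow by summation.

The bounding function, and the convexity inequality behind it, are Willman's. Summing that inequality over a tree is the familiar entropy bound for binary codes (4), and telescoping a value function is the standard verification argument of dynamic programming (3). I know of no proof of the results other than that of Ref. 1. Willman wrote a sequel (5), whose text was not available to me for comparison.

## THE SEARCH PROBLEM

Fix $k>0$, $T\ge0$, and an initial width $s>0$ with $s\ge T$. An *error* is a random variable uniform on $[-T/2,T/2]$. The density of the boundary $b$ rises linearly from $0$ to $1/s$ on $[-T/2,T/2]$, remains constant, and falls linearly to $0$ on $[s-T/2,s+T/2]$. If $T=0$, the errors vanish and $b$ is uniform on $[0,s]$.

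At epoch $i=0,1,\dots$ the searcher either stops or aims a probe at a point $m_i$. The probe lands at $y_i=m_i+e_i$, where the errors $e_i$ are independent of each other and of $b$. The searcher learns only whether the probe is a *success* ($y_i\le b$) or a *failure*. Stopping after $N$ probes gives the return

$$J=kZ^+-N,$$

where $Z$ is the largest successful $y_i$ (or $-\infty$ if there is none) and $Z^+=\max\{Z,0\}$.

A *history* is a finite string of successes and failures. A *policy* assigns an action to each history and stops with probability one. After a given history, let $l$ be the largest of $0$ and the aim points of the successes. Let $h$ be the smallest of $s$ and the aim points of the failures. The next probe, aimed at $m$, is *spaced* if

$$l+T\le m\le h-T.$$

A policy is *restricted* if, with probability one, all its probes are spaced. The value $V(s)$ is the supremum of $EJ$ over restricted policies.

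A policy is *bounded* if $N$ is bounded. If an arbitrary policy is cut off at epoch $n$, its gain and its cost both increase with $n$, and the gain is at most $k(s+T/2)$. By monotone convergence, the expected returns of the truncated policies tend to $EJ$. Suprema may therefore be taken over bounded policies.

## A FORMULATION WITH TWO EXTRA PROBES

As is customary with conjugate priors, we regard the prior as the outcome of earlier observations. Here these are a success aimed at $0$ and a failure aimed at $s$, landing at $\alpha$ and $\beta$.

Let $E_0$ denote expectation when $\alpha,\ \beta-s,\ e_0,\ e_1,\dots$ are independent errors. For a function $F$ of these variables and $b$, put

$$EF=\frac1s\,E_0\int_\alpha^\beta F\,db. \tag{a}$$

Under this law $b$ has density $P_0(\alpha\le b<\beta)/s$, which is the given trapezoid. The $e_i$ keep their joint distribution and are independent of $b$. Thus (a) is a model of the original problem.

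It is convenient to measure the gain from $\alpha$ instead of $0$, and so to use the return

$$J'=k(Z-\alpha)^+-N.$$

Once $b$ and the $e_i$ are given, the whole search is determined, while $\alpha$ is an error conditioned on $\alpha\le b$. Its conditional mean is at most $0$, and equals $0$ if $b\ge T/2$. Jensen's inequality therefore gives

$$EJ\le EJ'\quad\text{for every policy.} \tag{b}$$

Under a restricted policy, every success satisfies $b\ge y_i\ge T/2\ge\alpha$. The increments of $J$ and $J'$ then agree except at the first success, where they differ by $k\alpha$, and this difference has conditional mean zero. Hence *under a restricted policy, each probe contributes the same amount to $EJ$ as to $EJ'$.*

## THE MASS OF A HISTORY

Fix a policy and a history of length $i$, so that the aim points along it are fixed numbers. Let $A$ be the largest of $\alpha$ and the $y_j$ that the history marks as successes. Let $B$ be the smallest of $\beta$ and the $y_j$ that it marks as failures. Then

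$$|A-l|\le T/2,\qquad |B-h|\le T/2. \tag{c}$$

The history occurs exactly when $A\le b<B$. Define its *mass* $x$ to be $s$ times its probability. By (a),

$$x=E_0(B-A)^+.$$

The empty history has mass $s$. We may suppose that the policy stops at any history of mass zero.

Suppose the next probe lands at $y=m+e_i$. It splits the mass as $x=u+w$, where $u$ belongs to failure and $w$ to success. The probe costs $1$, and it raises the gain in $J'$ by $k(y-A)$ when $A<y\le b<B$. By (a), its contribution to $sEJ'$ is the *score*

$$\sigma=kE_0\big[(y-A)^+(B-y)^+\big]-x. \tag{d}$$

For a bounded policy, $sEJ'$ is the sum of the scores over all histories at which a probe is made.

**LEMMA.** *Put $c=kT^2/12$. After any history, a spaced probe has score*

$$g(u,w)=kuw-c-u-w.$$

*If the earlier probes were also spaced, then $u=m-l$ and $w=h-m$.*

*Proof.* By (c), a spaced probe satisfies $A\le y\le B$. Hence $u=E_0(y-A)$ and $w=E_0(B-y)$. The variables $A$, $y$, $B$ involve disjoint sets of errors, so they are independent under $E_0$. It follows that

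$$E_0[(y-A)(B-y)]=uw-\operatorname{Var}e_i=uw-T^2/12.$$

If all earlier probes were spaced, each of them replaced the current $A$ or $B$ by its own landing point. In that case $E_0A=l$ and $E_0B=h$. $\square$

## THE VALUE FUNCTION

A *splitting* of $x\ge0$ starts from one piece of size $x$ and performs finitely many steps, possibly none. Each step replaces a piece of size $u+w$ by pieces of sizes $u,w\ge T$ and earns $g(u,w)$. Let $W(x)\ge0$ be the supremum of the total earnings.

By the lemma, bounded restricted policies correspond to splittings of $s$, with total earnings $sEJ$. Therefore

$$V(s)=W(s)/s.$$

In the same way, the continuations of a restricted search from a history of mass $x=h-l>0$ correspond to splittings of $x$. That history has probability $x/s$, so the supremum of the conditional expected future return is $W(x)/x=V(h-l)$.

Two inequalities will be needed:

$$W(u+w)-W(u)-W(w)\ \ge\ \begin{cases} g(u,w) & \text{if } u,w\ge T,\\ 0 & \text{for all } u,w\ge 0.\end{cases} \tag{e}$$

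For the first, split $u+w$ into $u$ and $w$, and then split each part. For the second, note that $g(\theta u,\theta w)\ge\theta g(u,w)$ for $\theta\ge1$. Magnifying a splitting thus shows that $W(x)/x$ is nondecreasing. With $x=u+w>0$, this gives $W(u)\le(u/x)W(x)$ and $W(w)\le(w/x)W(x)$, and we add.

## BOUNDS AND OPTIMAL POLICIES

For $x>0$, define

$$\varphi(x)=\frac{kx}{2}+\frac cx-\log_2x .$$

This function is strictly convex, and its minimum is at

$$\bar s=\frac{\log_2e}{k}+\sqrt{\Big(\frac{\log_2e}{k}\Big)^2+\frac{T^2}{6}}.$$

Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, so that $H(p)\le H(1/2)=1$. For $x=u+w$,

$$g(u,w)\ \le\ kuw-c-xH(u/x)\ =\ x\varphi(x)-u\varphi(u)-w\varphi(w), \tag{f}$$

with equality if $u=w$. (A piece of size zero can occur only if $T=0$, and then $0\varphi(0)$ is read as $0$.)

Summing (f) shows that a splitting of $s$ with final pieces $x_j$ earns at most

$$s\varphi(s)-\sum_jx_j\varphi(x_j)\ \le\ s\,[\varphi(s)-\varphi(\bar s)].$$

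It also shows that $n$ rounds of halving, when allowed, earn exactly $s[\varphi(s)-\varphi(s/2^n)]$. These are the upper and lower bounds.

For the stopping rule, observe that

$$g(u,w)\ \le\ g(x/2,x/2)=\frac{kx^2}{4}-c-x=x\,[\varphi(x)-\varphi(x/2)]. \tag{g}$$

The right side has the sign of $x-r$, where

$$r=\frac2k+\sqrt{\frac4{k^2}+\frac{T^2}{3}}.$$

Put $s_{\min}=\max\{2T,r\}$. There are three cases.

- If $x<s_{\min}$, then either no step is allowed, or every step on a positive piece of size at most $x$ loses. Stopping is the only optimal action.
- If $x\ge2T$ and $x>r$, one halving earns a positive amount, so stopping is not optimal.
- If $x=r\ge2T$, no step earns a positive amount and one halving earns zero. Stopping and halving once are both optimal.

Let $\pi^-$ be the restricted policy that aims at $(l+h)/2$ while $h-l\ge s_{\min}$ and stops otherwise. If $s\ge s_{\min}/2$, its final width $t$ lies in $[s_{\min}/2,s_{\min})$. Its expected return falls short of the upper bound by $\varphi(t)-\varphi(\bar s)$. By (g), $\varphi(s_{\min}/2)\le\varphi(s_{\min})$, so convexity gives $\varphi(t)\le\varphi(s_{\min})$.

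The shortfall vanishes if $t=\bar s$. This happens for every $s=2^n\bar s$, provided $s_{\min}/2\le\bar s<s_{\min}$. Since $\varphi(r/2)=\varphi(r)$, strict convexity gives $r/2<\bar s<r$. The proviso therefore reduces to $\bar s\ge T$. This is automatic for $T=0$, and otherwise it means

$$\varphi'(T)=\frac{5k}{12}-\frac{\log_2e}{T}\le0.$$

Finally, take $T=0$, $k=1$, $s=8$. Then $\pi^-$ has expected return $\varphi(8)-\varphi(2)=1$, while an unequal splitting gives

$$\tfrac18\big[g(\tfrac{10}3,\tfrac{14}3)+g(\tfrac73,\tfrac73)\big]=\tfrac{25}{24}.$$

The following has now been proved.

**THEOREM (restricted policies).** *Let $k>0$, $s\ge T\ge0$, and $s>0$. Among restricted policies:*

1. *$V(s)=0$ if and only if $s<2T$ or $s\le r$.*

2. *At any stage, continuing is optimal if and only if $h-l\ge s_{\min}$.*

3. *Let $n\ge0$ be the least integer with $s<2^ns_{\min}$. Then $V^-(s)\le V(s)\le V^+(s)$, where*
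$$V^-(s)=\varphi(s)-\varphi(s/2^n)=\frac k2\Big(s+\frac{T^2}{6s}-\frac{s}{2^n}-\frac{2^nT^2}{6s}\Big)-n$$
*is the expected return of $\pi^-$, and*
$$V^+(s)=\varphi(s)-\varphi(\bar s)=\frac k2\Big[s-\bar s+\frac{T^2}{6}\Big(\frac1s-\frac1{\bar s}\Big)\Big]-\log_2\frac s{\bar s}.$$

4. *If $s\ge s_{\min}/2$, then $V^+(s)-V^-(s)\le V^+(s_{\min})$.*

5. *If $kT\le\frac{12}{5}\log_2e$ and $s=2^n\bar s$ for an integer $n\ge0$, then $V^-(s)=V(s)=V^+(s)$, and $\pi^-$ is optimal.*

6. *There are cases with $kT<\frac{12}{5}\log_2e$ in which $\pi^-$ is not optimal.*

## REMOVAL OF THE SPACING RESTRICTION

**THEOREM (all policies).** *Suppose in addition that $3kT<2$. Then every policy has $EJ\le V(s)$, and the inequality is strict if the policy is not restricted. In particular, every policy that is not restricted has smaller expected return than some restricted policy.*

*Proof.* Consider any probe that splits a mass $x>0$ into $u$ and $w$, and put

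$$\Delta=W(x)-W(u)-W(w).$$

By (e), $\Delta\ge0$. We claim that $\sigma\le\Delta$, with strict inequality if the probe is not spaced.

If the probe is spaced, then $\sigma=g(u,w)$ by the lemma. For $u,w\ge T$ the claim is (e). Otherwise $kuw\le kTx\le x$, and so $\sigma\le0\le\Delta$.

If the probe is not spaced, then (c) gives

$$(y-A)^+\le\tfrac32T+e_i\quad\text{when } m<l+T,$$

$$(B-y)^+\le\tfrac32T-e_i\quad\text{when } m>h-T.$$

This bounds one factor of the product in (d). Whenever the product is nonzero, the other factor is at most $(B-A)^+$, which under $E_0$ has mean $x$ and is independent of $e_i$. Hence

$$\sigma\le\big(\tfrac32kT-1\big)x<0\le\Delta,$$

and the claim is proved.

For a bounded policy, the sum of the $\Delta$'s telescopes to $W(s)$ minus the nonnegative values of $W$ at the terminal masses. By (b),

$$sEJ\ \le\ \sum\sigma\ \le\ W(s)-\sum(\Delta-\sigma).$$

This proves the theorem for bounded policies. For any other policy, apply the inequality to its truncations and pass to the limit. Strictness is preserved, because a given probe that is not spaced contributes the same positive term $\Delta-\sigma$ to every sufficiently late truncation. $\square$

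## DISCUSSION

The simplification comes from replacing the width $h-l$ by the mass. The two agree in a restricted search. After a badly spaced probe, $l$ and $h$ need not determine the posterior, but masses still add and the lemma still holds. For this reason the unrestricted problem needs only the sign of one score.

The six items of the first theorem are those of the summary in Ref. 1, with two small corrections. Item 1 is given in the form of the lemma in that report, since its summary also asserts $V(s_{\min})=0$, which fails when $2T>r$. In item 5, the symbol $\bar s_{\min}$ of the summary is read as $\bar s$, in agreement with the derivation there.

When $T=0$, the bound in item 4 is $1-\log_2e+\log_2\log_2e\approx0.086$ for every $k$, as Willman noted. The same constant occurs in Gallager's bound on the redundancy of Huffman codes (6).

The condition $3kT<2$ is not claimed to be sharp, but some condition is necessary. If $s$ is slightly less than $2T$, no probe is spaced and $V(s)=0$. A single probe aimed at $s/2$ then has expected return close to $g(T,T)/(2T)=11kT/24-1$, which is positive when $kT>24/11$.

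## REFERENCES

1. W. W. Willman, "On a Class of Optimal Search Problems," NRL Report 7309, Naval Research Laboratory, Washington, D.C., 1971.
2. C. Derman and E. Ignall, "On Getting Close to but not Beyond a Boundary," *J. Math. Anal. Appl.* **28**, 128–143 (1969).
3. R. Bellman, *Dynamic Programming*, Princeton University Press, Princeton, New Jersey, 1957.
4. C. E. Shannon, "A Mathematical Theory of Communication," *Bell System Tech. J.* **27**, 379–423 and 623–656 (1948).
5. W. W. Willman, "More on a Class of Optimal Search Problems," NRL Report 7487, Naval Research Laboratory, Washington, D.C., 1972.
6. R. G. Gallager, "Variations on a Theme by Huffman," *IEEE Trans. Inform. Theory* **24**, 668–674 (1978).
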